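\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Shrinkage under a matrix loss function\\ when the covariance is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n\times p$ matrix of normal means is to be estimated under a $p\times p$
matrix quadratic loss function. The rows have an unknown covariance matrix, and
there are $m$ residual degrees of freedom. The usual estimator is shown to be
inadmissible if and only if $n\ge3$ and $m\ge p$. Thus the Stein effect
disappears when the sample covariance is singular. More generally, in any
Gaussian graphical model with $n\ge3$, a minimax estimator can alter all the
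columns on precisely those samples for which the maximum likelihood estimate of
the covariance exists. Even for large $m$, no minimax estimator for an
unrestricted covariance keeps the gain that the Efron--Morris estimator has at
large low-rank means. For $m\ge n\ge2p$ the best possible gain at means of rank
one is found up to absolute constants.
\end{abstract}

\section{Introduction}

In canonical form the multivariate linear model consists of two independent
random matrices. The matrix $X\ (n\times p)$ has mean $\Theta$ and independent
normal rows with covariance $\Sigma$. The matrix $Y\ (m\times p)$ has
independent $N_p(0,\Sigma)$ rows. Throughout, $p\ge2$, $m\ge1$ and
\[
Z=X-\Theta,\qquad S=Y^TY,\qquad K=\Sigma^{-1}.
\]
Any estimator of $\Theta$ can be written $\hat\Theta=X-g$ for a shrinkage
function $g=g(X,Y)$, with columns $g_{(j)}$. It will be assessed by the
$p\times p$ loss
\begin{equation}\label{loss}
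L(\hat\Theta,\Theta)=(\hat\Theta-\Theta)^T(\hat\Theta-\Theta).
\end{equation}
The estimator $X$ has risk $n\Sigma$, so the \emph{gain} from shrinkage is
\begin{equation}\label{gain}
\Gamma(g)=n\Sigma-E\{L(X-g,\Theta)\}=E(Z^Tg+g^TZ-g^Tg).
\end{equation}
Inequalities between symmetric matrices refer to the positive semidefinite
order, in which $\Gamma$ is concave. The Euclidean norm of a vector or matrix is
written $|\cdot|$, and the spectral norm $\|\cdot\|$.

Call $X-g$ \emph{minimax} if its risk is finite and $\Gamma(g)\ge0$ at all
parameter values. This means that every linear combination $\Theta\alpha$ is
estimated at least as well as by $X\alpha$. The estimator \emph{dominates} $X$
if also $\Gamma(g)\ne0$ somewhere, and it \emph{strictly dominates} $X$ if
$\Gamma(g)$ is positive definite everywhere. If nothing dominates $X$, then $X$
is \emph{admissible}.

Domination will be established through the matrix cross-product inequality
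\begin{equation}\label{cross}
E(Z^Tg)\ge E(g^Tg),
\end{equation}
which includes the requirement that the left side be symmetric. The following
facts are standard.

\begin{Theorem}\label{basic}
If $g$ has finite second moments and satisfies \eqref{cross}, then
$\Gamma(ag)\ge a(2-a)E(Z^Tg)\ge0$ for $0<a<2$. Conversely, if $X-g$ is minimax,
then for every $\alpha\in\mathbb R^p$,
\begin{equation}\label{nec}
E|g\alpha|^2\le2E\{(Z\alpha)^Tg\alpha\}\le4n\,\alpha^T\Sigma\alpha.
\end{equation}
\end{Theorem}

\begin{proof}
The first claim and the first inequality in \eqref{nec} are read off from
\eqref{gain}. The Cauchy--Schwarz inequality then gives the second.
\end{proof}

\citet{AKS} proved that $X$ can be strictly dominated for every $p$, provided
that $n\ge3$ and that $\Sigma$ is either known or diagonal. They left open how
far this remains true when $\Sigma$ has to be estimated. The present paper
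answers that question. For unrestricted $\Sigma$ their conclusion holds when
$m\ge p$. When $m<p$ it fails completely: $X$ is the only minimax estimator,
however large $n$ and $p$ may be. Both statements follow from a theorem for
general covariance models, in which the possibility of shrinkage is governed by
the existence of the maximum likelihood estimate of $\Sigma$.

For known $\Sigma$, the loss \eqref{loss} has since been studied by \citet{MS}
and \citet{M22,M23}. In particular, the estimator of \citet{EM} is minimax when
$n\ge p+2$, and it keeps a constant gain at low-rank means of any size. Work on
matrix loss with unknown $\Sigma$, such as \citet{BK} and \citet{YK}, uses the
$n\times n$ matrix $(\hat\Theta-\Theta)\Sigma^{-1}(\hat\Theta-\Theta)^T$. That
loss pools over the correlated coordinates and gives no control of the separate
combinations $\Theta\alpha$. Under its trace, $X$ can be dominated even with a
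singular $S$ \citep{CW,TK}, in contrast with what is found here.

Section 2 contains the main theorem, and Section 3 applies it to graphical
models. Section 4 measures what is lost by estimating $\Sigma$ when $m\ge p$.
Some remaining questions are discussed in Section 5.

\section{General covariance models}

Suppose that $K$ is known only to be a positive definite member of a set
$\mathcal C$ with the following properties.
\begin{enumerate}
\item[(C1)] $\mathcal C$ is a closed convex cone of positive semidefinite
matrices, and $I\in\mathcal C$.
\item[(C2)] If $K\in\mathcal C$ and $D$ is a positive diagonal matrix, then
$DKD\in\mathcal C$. That is, the model does not depend on the units of
measurement.
\item[(C3)] $\mathcal C$ is semialgebraic. That is, it is described by finitely
many polynomial equations and inequalities.
\end{enumerate}
Examples are the unrestricted model, the diagonal model, every Gaussian
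graphical model, and the totally positive model in which $K_{ij}\le0$ for
$i\ne j$. Define
\begin{align*}
q(Y)&=\min\{\tr(KS):K\in\mathcal C,\ \tr K=1\},\\
\mathcal E_j&=\{Y:YK_0=0\text{ for some }K_0\in\mathcal C
\text{ with }(K_0)_{jj}>0\}.
\end{align*}
Then $q(Y)=0$ if and only if $Y\in\mathcal E_1\cup\dots\cup\mathcal E_p$.

Twice the profile log likelihood is $(n+m)\log\det K-\tr(KS)$, up to a constant.
If $q>0$, this tends to $-\infty$ as $K$ becomes singular or large, so the
maximum is attained. If $q=0$, it is unbounded along a ray $I+tK_0$. Hence the
maximum likelihood estimate $\hat\Sigma$ exists exactly when $q>0$, and
$\mathcal E_j$ is the event that its failure involves the $j$th variable.

The shrinkage function is built by leaving out one random combination of the rows
of $X$, and shrinking that combination by an amount computed from the rest. For
an $n\times p$ matrix $W$, let $\lambda_1(W)\ge\lambda_2(W)$ be the two largest
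eigenvalues of $W^TW$, and put $\phi(W)=\lambda_2(W)/\lambda_1(W)^2$, with
$\phi(0)=0$. Let $E_u$ denote averaging over a uniformly distributed unit vector
$u\in\mathbb R^n$. Set
\begin{equation}\label{G}
G(X)=E_u\{\phi(X-uu^TX)\,uu^T\}X,\qquad g^*=\frac{q(Y)\,G(X)}{2(mp+2)}.
\end{equation}
The main result can now be stated.

\begin{Theorem}\label{main}
Assume (C1)--(C3).
\begin{enumerate}
\item[(i)] Let $n\ge3$ and $0<a<2$. Then $X-ag^*$ is minimax. Almost surely on
the event that $\hat\Sigma$ exists, it differs from $X$ in every column. If that
event has positive probability, it strictly dominates $X$.
\item[(ii)] If $X-g$ is any minimax estimator, then $g_{(j)}=0$ almost surely on
$\mathcal E_j$, for each $j$.
\item[(iii)] If $n\le2$ and $X-g$ is minimax, then $g=0$ almost surely.
\end{enumerate}
In particular, a minimax estimator which alters all $p$ columns with positive
probability exists if and only if $n\ge3$ and $\hat\Sigma$ exists with positive
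probability.
\end{Theorem}

No smoothness or invariance of $g$ is assumed in (ii) and (iii).

\begin{proof}[Proof of (i)]
Write $d(X)=E_u\{\phi(X-uu^TX)\}$. The proof rests on three relations:
\begin{gather}
G^TG\le2d\,I,\label{G1}\\
E(Z^TG)=E(d)\,\Sigma,\qquad 0<E(d)<\infty,\label{G2}\\
E(q^2)\,I\le(mp+2)\,E(q)\,\Sigma.\label{G3}
\end{gather}

Almost surely $X$ has rank at least 2. Fix such an $X$, and write
$\lambda_i=\lambda_i(X)$, $r=\lambda_2/\lambda_1$ and $W=X-uu^TX$. Since $W^TW$
is $X^TX$ less a positive semidefinite matrix of rank at most one, interlacing
gives $\lambda_2(W)\le\lambda_2\le\lambda_1(W)$. Let $\xi$ be a leading left
singular vector of $X$ and put $s=1-(u^T\xi)^2$. Applying $W$ to the
corresponding right singular vector shows that $\lambda_1(W)\ge s\lambda_1$.
Thus
\[
\phi(W)\le\frac{r}{\lambda_1\max(r,s)^2}.
\]
For $n=3$, $|u^T\xi|$ is uniform on $[0,1]$, and it is stochastically smaller
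for larger $n$. So $\Pr(s\le x)\le1-\sqrt{1-x}\le x$ for $0\le x\le1$, and
\[
d\le\frac r{\lambda_1}\left\{1+\int_r^12x^{-3}\Pr(s\le x)\,dx\right\}
\le\frac2{\lambda_1}.
\]
The positive semidefinite matrix $E_u\{\phi(W)uu^T\}$ has trace $d$. Hence
$G^TG\le d^2\lambda_1I\le2dI$, which is \eqref{G1}. Since $n\ge3$, $W$ has rank
at least 2 for almost every $u$, so this matrix is in fact positive definite.
Therefore $d>0$ and, almost surely, no column of $G$ vanishes. Also
$E(d)\le2E(|x_{(1)}|^{-2})<\infty$.

For fixed $u$, the row vector $u^TX$ is independent of $W$, and
$E(Z^Tuu^TX)=\Sigma$. Hence $E\{\phi(W)Z^Tuu^TX\}=E\{\phi(W)\}\Sigma$. Averaging
over $u$ gives \eqref{G2}. Fubini's theorem applies by the same independence and
the finiteness of $E(d)$.

Next, at the true $K$, the variable $T=\tr(KS)$ is $\chi^2_{mp}$ and is
independent of $Y/\sqrt T$. As $q$ is homogeneous of degree 2, $T$ is
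independent of $q/T$, so $E(qT)=(mp+2)E(q)$. By definition $q\le T/\tr K$, and
$(\tr K)^{-1}I\le\Sigma$. This proves \eqref{G3}.

Since $X$ and $Y$ are independent, \eqref{G1}--\eqref{G3} give
\[
E(g^{*T}g^*)\le\frac{E(q)E(d)}{2(mp+2)}\,\Sigma=E(Z^Tg^*).
\]
The conclusion follows from Theorem \ref{basic}.
\end{proof}

\begin{proof}[Proof of (ii)]
The idea is to compare two nearly singular covariance matrices which the data
cannot tell apart.

\emph{Step 1: a bound at one covariance matrix.}
Let $K\in\mathcal C$ satisfy $K\ge I$, and give the rows of $\Theta$ independent
$N_p(0,I-\Sigma)$ priors. Marginally $X$ has independent $N(0,1)$ entries and is
independent of $Y$, and $E(Z\mid X,Y)=X\Sigma$. Average \eqref{nec} over the
prior, with $\alpha=Ke_j$, where $e_j$ is the $j$th coordinate vector. This
gives $E|gKe_j|^2\le2E(x_{(j)}^TgKe_j)<\infty$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{step1}
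\int E_0|g(X,Y)Ke_j|^2\;p_K(Y)\,dY\le4n.
\end{equation}
Here $p_K$ is the density of $Y$, and $E_0$ averages over a standard normal
matrix $X$ with $Y$ fixed.

\emph{Step 2: two neighbouring matrices.}
Put $f(Y)=\min\{1,E_0|g_{(j)}(X,Y)|^2\}$. It is enough to prove that $f=0$
almost everywhere on $\mathcal E_j$. Fix $K_0\in\mathcal C$ of rank $r$ with
$k=(K_0)_{jj}>0$. For $0<\epsilon<\min(1,k)$ let
\[
D=I+\epsilon e_je_j^T,\qquad K=I+\epsilon^{-2}K_0,\qquad
K'=I+\epsilon^{-2}DK_0D.
\]
Both $K$ and $K'$ belong to $\mathcal C$, and
\[
K'e_j-(1+\epsilon)Ke_j=(k/\epsilon+k-\epsilon)e_j.
\]
Therefore $(k/\epsilon)^2|g_{(j)}|^2\le2|gK'e_j|^2+8|gKe_j|^2$. Using
\eqref{step1} twice,
\begin{equation}\label{two}
\int f\,\min(p_K,p_{K'})\,dY\le40n\epsilon^2/k^2.
\end{equation}

The subspace $V(K_0)=\{Y:YK_0=0\}$ has codimension $mr$. For a fixed $C$,
consider the tube
\[
\mathcal T_\epsilon=\{Y:|Y|\le C,\ \operatorname{dist}(Y,V(K_0))\le C\epsilon\}.
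\]
On this tube $|YK_0^{1/2}|$ and $|YDK_0^{1/2}|$ are $O(\epsilon)$, so $\tr(KS)$
and $\tr(K'S)$ remain bounded as $\epsilon\to0$. Both $\det K$ and $\det K'$ are
at least a positive constant times $\epsilon^{-2r}$. Hence both densities are at
least a positive constant times $\epsilon^{-mr}$ on the tube, and \eqref{two}
yields
\begin{equation}\label{tube}
\epsilon^{-mr}\int_{\mathcal T_\epsilon}f\,dY\longrightarrow0
\qquad(\epsilon\to0).
\end{equation}

\emph{Step 3: covering $\mathcal E_j$ by tubes.}
Two facts about semialgebraic sets are needed \citep[Chapters 6 and 7]{vdD}.
First, a semialgebraic family of nonempty sets has a semialgebraic selection.
Second, the domain of a semialgebraic map splits into finitely many $C^1$ cells,
compatible with any given finite semialgebraic partition, on each of which the
map is $C^1$. So, apart from a null set, $\mathcal E_j$ is a finite union of
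open sets, on each of which the matrix in its definition can be chosen as a
$C^1$ function $K_0(Y)$ of constant rank $r$.

Fix $Y_*$ in one of these open sets. Let $V_*=V(K_0(Y_*))$, and let $\Pi(Y)$ be
the orthogonal projection onto the null space of $K_0(Y)$, which is also $C^1$.
For small $W\in V_*^\perp$ and $U\in V_*$ define
\[
\Phi(W,U)=Y_*+W+U\,\Pi(Y_*+W)\ \in\ V(K_0(Y_*+W)).
\]
The derivative of $\Phi$ at the origin is the identity. Thus $\Phi$ maps a
product of small balls $B_1\times B_2$ diffeomorphically onto a neighbourhood of
$Y_*$, is Lipschitz there, and has Jacobian bounded away from zero. Put
$F(W)=\int_{B_2}f(\Phi(W,U))\,dU$.

Take any $W_0\in B_1$. For small $\epsilon$, the points $\Phi(W,U)$ with
$|W-W_0|<\epsilon$ and $U\in B_2$ lie in a tube $\mathcal T_\epsilon$ for the
matrix $K_0(Y_*+W_0)$. Since $V_*^\perp$ has dimension $mr$, \eqref{tube} shows
that the average of $F$ over $|W-W_0|<\epsilon$ tends to zero. By the Lebesgue
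differentiation theorem $F=0$ almost everywhere, and hence $f=0$ almost
everywhere near $Y_*$. Countably many such neighbourhoods cover $\mathcal E_j$
up to a null set.
\end{proof}

\begin{proof}[Proof of (iii)]
Take $\Sigma=I$ and set all columns of $\Theta$ except the $j$th to zero.
Suppose $g_{(j)}\ne0$ with positive probability. By strict convexity of the loss
and Jensen's inequality, $x_{(j)}-E(g_{(j)}\mid x_{(j)})/2$ has risk less than
$n$ for every $\theta_{(j)}$. This contradicts the admissibility of the usual
estimator of a normal mean in one or two dimensions \citep{Stein56}.
\end{proof}

\begin{Corollary}\label{full}
Let $\Sigma$ be unrestricted. If $n\ge3$ and $m\ge p$, then $X$ is strictly
dominated. Otherwise $X$ is admissible, and is the only minimax estimator up to
null sets.
\end{Corollary}

\begin{proof}
Here $q$ is the smallest eigenvalue of $S$, which is almost surely positive when
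$m\ge p$. When $m<p$, for each $j$ there is almost surely a vector $\alpha$ with
$Y\alpha=0$ and $\alpha_j=1$. Taking $K_0=\alpha\alpha^T$ shows that
$\mathcal E_j$ has probability one.
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] The essential property of $G$ is \eqref{G2}: its cross-product with
the errors is a \emph{scalar} multiple of $\Sigma$, whatever $\Sigma$ may be. So
the shape of $\Sigma$ need not be estimated at all. For example, if the only
information is that $\Sigma\ge\sigma^2I$ for a known $\sigma^2>0$, then
\eqref{G1} and \eqref{G2} show that $X-a\sigma^2G/2$ strictly dominates $X$ for
$0<a<2$, without any residuals.

\item[(b)] In the diagonal model $q=\min_jS_{jj}$, so one degree of freedom is
enough, in agreement with \citet{AKS}. In the totally positive model
$\hat\Sigma$ exists almost surely for $m\ge2$ \citep{SH}. Two degrees of freedom
then suffice for every $p$, although the model has $p(p+1)/2$ parameters.

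\item[(c)] The factor $q$ plays the part of the smallest characteristic root in
the estimators of \citet{Gleser} for a fixed scalar quadratic loss. The use of
priors in part (ii) is in the spirit of \citet{Blyth}, except that here it is
the covariance that is sent to a limit.
\end{enumerate}

\section{Graphical models}

Take an undirected graph on $\{1,\dots,p\}$. Let $\mathcal L$ be the space of
symmetric matrices whose off-diagonal entries vanish outside its edges, and let
$\mathcal C$ consist of the positive semidefinite members of $\mathcal L$. A
clique is any complete set of vertices, and $\omega$ is the largest size of a
clique. The graph is decomposable if each induced subgraph has a vertex whose
neighbours form a clique \citep[see][]{Lauritzen}. For such graphs admissibility
and strict domination can both be decided.

\begin{Theorem}\label{graph}
Let $n\ge3$ and let the graph be decomposable.
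\begin{enumerate}
\item[(i)] Some minimax estimator alters column $j$ with positive probability if
and only if $j$ lies in no clique of size $m+1$.
\item[(ii)] $X$ is admissible if and only if every vertex lies in a clique of
size $m+1$.
\item[(iii)] $X$ is strictly dominated if and only if $m\ge\omega$.
\end{enumerate}
\end{Theorem}

\begin{proof}
If $j$ lies in a clique of size $m+1$, the vector $\alpha$ in the proof of
Corollary \ref{full} can be supported on that clique. Then $g_{(j)}=0$ almost
surely for every minimax estimator, and $\Gamma(g)_{jj}=0$.

Suppose instead that $j$ lies in no such clique. We construct a $g$ for which
$\Gamma(g)$ is always a positive multiple of $e_je_j^T$. This proves (i) and
(ii). If $m\ge\omega$, averaging these functions over $j$ and using concavity
proves (iii).

Let $Y$ be such that every set of at most $m$ of its columns is linearly
independent. We claim that
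\begin{equation}\label{stress}
H\in\mathcal L,\quad YH=0\qquad\Longrightarrow\qquad He_j=0.
\end{equation}
Choose a vertex $v$ which together with its neighbours forms a clique $N$. The
vector $h=He_v$ is supported on $N$, and $Yh=0$. If $N$ has at most $m$
vertices, then $h=0$; this settles the claim when $v=j$. Otherwise $j\notin N$,
and there is a vector $\beta$ supported on $N$ with $Y\beta=0$ and $\beta_v=1$.
Replace $H$ by $H-h\beta^T-\beta h^T+h_v\beta\beta^T$. This preserves the
hypotheses and the $j$th column, and makes the $v$th column zero. In either case
$v$ can be deleted, and \eqref{stress} follows by induction.

Choose an open set of such $Y$ on which the linear map $H\mapsto YH$,
$H\in\mathcal L$, has constant rank. By \eqref{stress}, each $H_{ij}$ is a
linear function of $YH$. So there are smooth $m\times p$ matrix functions
$V_i(Y)$ on this set such that
\[
H_{ij}=\tr\{V_i(Y)^TYH\}\qquad(H\in\mathcal L,\ i=1,\dots,p).
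\]
Let $\psi$ be a nonzero smooth function with compact support in the same set.
Let $b_i(Y)$ be the ordinary divergence of the vector field $\psi^2V_i$ on
$\mathbb R^{mp}$, and put $b=(b_1,\dots,b_p)^T$. Then $|b|^2\le C\psi^2$ for a
constant $C>0$. The gradient of $\log p_K(Y)$ is $-YK$, so integration by parts
gives $E(b)=E(\psi^2)Ke_j$.

Finally take $g=G(X)\,b(Y)e_j^T/(2C)$. By \eqref{G1} and \eqref{G2},
\[
E(g^Tg)\le\frac{E(d)E(\psi^2)}{2C}\,e_je_j^T=E(Z^Tg).
\]
Both sides are multiples of $e_je_j^T$, so $\Gamma(g)$ has the required form.
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] The first paragraph of the proof applies to any graph. Also,
$\hat\Sigma$ exists with positive probability once $m$ is at least the chromatic
number \citep[Section 5]{GS}. By Theorem \ref{main}, the least $m$ permitting
strict domination therefore lies between $\omega$ and the chromatic number, and
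(iii) holds for all perfect graphs. For instance, $m=2$ suffices for every
bipartite graph.

\item[(b)] The matrices $H$ in \eqref{stress} correspond to the equilibrium
stresses of rigidity theory. Their connection with the existence of $\hat\Sigma$
is developed by \citet{GS} and \citet{Bernstein}.
\end{enumerate}

\section{The size of the gain}

Now let $\Sigma$ be unrestricted and $m\ge p$. The function $g^*$ was designed
for generality, and its gain may be small. In this setting there are estimators
in closed form. Write
\[
A=X^TX,\qquad \ell=\text{the largest eigenvalue of }S^{-1}A,\qquad
g_0=\frac{n-2}{m-p+3}\,\frac X\ell.
\]
When $c=n-p-1$ is positive, write also $Q=A^{-1}S$, $t=\tr Q$ and
\[
\eta=\min\left\{1,\Big(\frac{m-1}{\ell t}\Big)^{1/2}\right\},\qquad
g_1=\frac{c}{m+1}\,\eta XQ,\qquad \bar g=\frac{g_0+g_1}2.
\]
Thus $g_0$ is of James--Stein type, and $g_1$ is an Efron--Morris term damped by
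the factor $\eta$.

\begin{Theorem}\label{explicit}
\begin{enumerate}
\item[(i)] If $n\ge3$, then $X-ag_0$ strictly dominates $X$ for $0<a<2$.
\item[(ii)] If $n\ge p+2$, then $X-\bar g$ strictly dominates $X$, and
\begin{equation}\label{trace}
\tr\{\Sigma^{-1}\Gamma(\bar g)\}\ge\frac{c^2}{2(m+1)}\,E(\eta t).
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
Both functions are equivariant under $(X,Y)\mapsto(XB,YB)$ for nonsingular $B$,
so take $\Sigma=I$. For a matrix function $h$ put
$(\Div_Xh)_{jk}=\sum_i\partial h_{ik}/\partial x_{ij}$. Stein's identity
\citep{Stein81,MS} states that $E(Z^Th)=E(\Div_Xh)$ when $h$ is absolutely
continuous on almost all coordinate lines and has integrable partial
derivatives. Likewise $E(Y^Th)=E(\Div_Yh)$. These conditions are checked at the
end of the proof.

The root $\ell$ is almost surely simple. Let $Aw=\ell Sw$ with $w^TSw=1$, and
put $P=ww^TS=ww^TA/\ell$. The gradients needed are
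\begin{gather*}
\nabla_X\ell=2Xww^T,\qquad \nabla_Y\ell=-2\ell Yww^T,\\
\nabla_Xt=-2XA^{-1}SA^{-1},\qquad \nabla_Yt=2YA^{-1}.
\end{gather*}

Let $\psi\ge0$ be a function of $\ell$ and, in case (ii), of $t$. Condition on
$X$ and rotate the coordinates to make $A$ diagonal. Changing the sign of a
column of $Y$ preserves its distribution and the value of $\psi$. It follows
that the conditional means of $\psi P$, $\psi Q$ and $\psi Q^2$ are diagonal. In
these coordinates $P$, $Q$ and $Q^2$ have nonnegative diagonal entries, and
$\tr P=1$. So, whenever they exist, the following means are symmetric and
satisfy
\begin{equation}\label{sym}
0\le E(\psi P)\le E(\psi)I,\qquad E(\psi Q)\ge0,\qquad E(\psi Q^2)\ge0.
\end{equation}

(i) Put $\gamma=(n-2)^2E(1/\ell)/(m-p+3)$. Since $\Div_X(X/\ell)=(nI-2P)/\ell$,
\eqref{sym} gives $E(Z^Tg_0)\ge\gamma I$.

Again condition on $X$, with $A$ diagonal and $A_{11}$ its largest entry. Let
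$\rho=1/(S^{-1})_{11}$, which is $\chi^2_\nu$ with $\nu=m-p+1$. Then
$\ell\ge A_{11}/\rho$, so $A/\ell^2\le(\rho/\ell)I$. The partitioned inverse has
the form $S^{-1}=B_0+B_1/\rho$, where $B_0,B_1\ge0$ and $(B_0,B_1)$ is
independent of $\rho$. Given $(X,B_0,B_1)$, the function $h(\rho)=1/(\rho\ell)$
is therefore nonincreasing. With $\rho'\sim\chi^2_{\nu+2}$, it follows that,
conditionally,
\[
E(\rho/\ell)=\nu E\{\rho'h(\rho')\}\le\nu(\nu+2)E\{h(\rho')\}=(\nu+2)E(1/\ell).
\]
Hence $E(g_0^Tg_0)\le\gamma I$, and $\Gamma(ag_0)\ge a(2-a)\gamma I$.

(ii) Direct differentiation gives $\Div_X(XQ)=cQ$, as in \citet{MS}, and
$\Div_Y(YQ)=(m+1)Q+tI$. Let $J=P/\ell-Q^2/t$ where $\eta<1$, and $J=0$
elsewhere. Then
\begin{align*}
\Div_X(\eta XQ)&=\eta(cQ-J),\\
\Div_Y(\eta^2YQ)&=\eta^2\{(m+1)Q+tI+2J\}.
\end{align*}
With $k=c/(m+1)$ we have $g_1^Tg_1=k^2Y^T(\eta^2YQ)$. The two Stein identities
therefore give
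\[
\Gamma(g_1)=E\{kc\,\eta(2-\eta)Q-k^2\eta^2tI-(2k\eta+2k^2\eta^2)J\}.
\]
Now use \eqref{sym}, $\eta\le1$ and $\eta^2t\le(m-1)/\ell$. Since
$k^2(m-1)+2k+2k^2=(c^2+2c)/(m+1)$, the result is
\[
\Gamma(g_1)\ge kc\,E(\eta Q)-\frac{c^2+2c}{m+1}\,E(1/\ell)\,I.
\]
As $p\ge2$, we have $\gamma\ge(c+1)^2E(1/\ell)/(m+1)$. By part (i) and
concavity,
\[
\Gamma(\bar g)\ge\frac{c^2E(\eta Q)+E(1/\ell)I}{2(m+1)},
\]
which proves (ii).

It remains to justify the use of Stein's identity. As functions of $X$, $X/\ell$
is locally Lipschitz away from $X=0$, and $\eta XQ$ is locally Lipschitz away
from the matrices of rank less than $p$, a set of codimension $n-p+1\ge3$. Since
$1/\ell$ is the smallest eigenvalue of $Q$, $\eta^2YQ$ is locally Lipschitz in
$Y\ne0$. Almost every coordinate line misses these exceptional sets.

The partial derivatives of $X/\ell$ are at most
$3(\|S\|\,\|S^{-1}\|)^{1/2}/\ell$ in absolute value. This is integrable, because
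taking the Rayleigh quotient at an eigenvector for the smallest eigenvalue of
$S$ gives $E(1/\ell\mid S)\le\{(n-2)\|S^{-1}\|\}^{-1}$. For the other two
functions, use $|w|^2\le\ell\|A^{-1}\|$. Up to constants depending on the
dimensions,
\begin{gather*}
|\nabla_X\eta|\lesssim\|A^{-1}\|^{1/2},\qquad
|XQ|\lesssim\|A^{-1}\|^{1/2}\|S\|,\\
|\nabla_Y\eta^2|\lesssim(\|A^{-1}\|/t)^{1/2},\qquad
|YQ|\lesssim t\|S\|^{1/2}.
\end{gather*}
So the relevant partial derivatives are bounded by a multiple of
$\|A^{-1}\|\,\|S\|$, as are $P/\ell$ and $Q^2/t$. This bound is integrable.
Indeed, given the other columns, $1/(A^{-1})_{jj}$ is noncentral $\chi^2_{c+2}$,
so that $E(\tr A^{-1})\le p/c$.
\end{proof}

To compare estimators at low-rank means, define the guaranteed relative gain at
signal strength $\kappa>0$ by
\[
\Delta_\kappa(g)=\inf\left\{\frac{\tr\{\Sigma^{-1}\Gamma(g)\}}{np}:\
\operatorname{rank}\Theta\le1,\ \tr(\Theta\Sigma^{-1}\Theta^T)\le\kappa^2\right\},
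\]
the infimum being over $(\Theta,\Sigma)$. When $\Sigma$ is known, the
Efron--Morris estimator achieves at least $(p-1)c/(np)$ for every $\kappa$
\citep[Proposition 3.1]{M22}. This is at least $1/8$ when $n\ge2p$. The next
theorem shows that such a guarantee is impossible once $\Sigma$ is estimated,
and that $\bar g$ has the best possible order for all $\kappa$ at once.

\begin{Theorem}\label{rate}
Let $m\ge n\ge2p$, and put $\delta=\min\{1,\sqrt{nm/p}\,/\kappa\}$. Every
minimax estimator satisfies $\Delta_\kappa(g)\le23\,\delta$. On the other hand,
$\Delta_\kappa(\bar g)\ge c_0\,\delta$ for an absolute constant $c_0>0$.
\end{Theorem}

\begin{proof}
\emph{Upper bound.} Clearly $\Delta_\kappa\le1$. Use independent priors
$\beta\sim N_{p-1}(0,I)$ and $\mu\sim N_n(0,\tau^2I)$, where
$\tau^2=\kappa^2/(2n)$, and set
\[
\alpha=(1,-\beta^T)^T,\qquad \Sigma^{-1}=\alpha\alpha^T+\diag(0,1,\dots,1),
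\qquad \Theta=\mu e_1^T.
\]
Let $X_-$, $Y_-$ and $g_-$ denote the last $p-1$ columns of $X$, $Y$ and $g$.
Then $X_-$, $Y_-$, $Z\alpha$ and $Y\alpha$ have independent $N(0,1)$ entries,
independent of $(\beta,\mu)$, and $X\alpha=\mu+Z\alpha$. Expectations below
include the priors.

With $v=1+\tau^2$, we have $E(Z\alpha\mid X,Y,\beta)=X\alpha/v$ and
$E|X\alpha|^2=nv$. Therefore
\[
0\le E(\alpha^T\Gamma\alpha)=2E\{(X\alpha)^Tg\alpha\}/v-E|g\alpha|^2\le n/v,
\]
and so $E|g\alpha|^2\le4n/v$. The posterior distribution of $\beta$ is normal
with precision matrix $M=I+X_-^TX_-/v+Y_-^TY_-$. Since
$g\alpha=g_{(1)}-g_-\beta$,
\[
E\tr(g_-M^{-1}g_-^T)\le E|g\alpha|^2\le4n/v.
\]
The first two Wishart moments give
\[
E\tr(X_-MX_-^T)=n(p-1)\{1+(n+p)/v+m\}\le3npm.
\]
By the Cauchy--Schwarz inequality, the average total gain in the last $p-1$
columns is at most $2E\tr(X_-^Tg_-)\le4n(3pm/v)^{1/2}$. Hence
\[
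\frac{E\tr(\Sigma^{-1}\Gamma)}{np}\le\frac1{pv}+4\sqrt{\frac{3m}{pv}}
\le8\sqrt{\frac m{pv}}\le\frac{8\sqrt{2nm/p}}\kappa.
\]
The gain is nonnegative everywhere, and
$\tr(\Theta\Sigma^{-1}\Theta^T)=|\mu|^2$ is at most $\kappa^2$ with prior
probability at least $1/2$. So the left side is at least $\Delta_\kappa(g)/2$.
Finally $16\sqrt2<23$.

\emph{Lower bound.} Take $\Sigma=I$. For an $N\times p$ standard normal matrix
with $N\ge p$, the largest singular value exceeds $\sqrt N+\sqrt p+x$ with
probability at most $e^{-x^2/2}$. The same bound holds for the probability that
the smallest is below $\sqrt N-\sqrt p-x$ \citep[Theorem II.13]{DS}. Since
$m\ge n\ge2p\ge4$, the independent events $\|Z\|\le3\sqrt n$ and $S\ge(m/30)I$
occur together with probability at least $(1-e^{-2})(1-e^{-1/50})$.

When they do, $A$ has at least $p-1$ eigenvalues not exceeding $9n$, because
$\Theta$ has rank at most one. Thus
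\[
t\ge\frac{m(p-1)}{270\,n},\qquad \ell\le\frac{30(\kappa+3\sqrt n)^2}m.
\]
Now $\eta t=\min[t,\{(m-1)t/\ell\}^{1/2}]$ and $\sqrt n\le\sqrt{nm/p}$. It
follows that $E(\eta t)$ is at least an absolute positive constant times
$(mp/n)\delta$. Substitute this in \eqref{trace}, and use
$c^2/(m+1)\ge n^2/(32m)$.
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] A constant relative gain survives only while $\kappa^2$ is of order
$nm/p$ or less. The proof shows why. A large signal leaves almost no room for
improvement in one combination $\Theta\alpha$. That combination is not known
exactly, so shrinkage of the other columns adds error to it.

\item[(b)] Some damping is essential. For the undamped function $g=bXQ$, the
calculation in Theorem \ref{explicit} gives, at $\Sigma=I$,
\[
\Gamma(g)=m\{2bc-b^2(m+1)\}E(A^{-1})-b^2m\,E(\tr A^{-1})\,I.
\]
Let the first column of $\Theta$ tend to infinity, with the others zero. Then
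$E(A^{-1})_{11}\to0$, while $E(A^{-1})_{22}=1/c$. So the Efron--Morris estimator
with an estimated covariance is not minimax under \eqref{loss}, for any $b\ne0$
and any $m$.
\end{enumerate}

\section{Discussion}

The results separate two requirements for shrinkage under a matrix loss. One is
the classical condition $n\ge3$. The other is that the model and the residuals
together must keep the covariance away from singularity. The admissibility of
$X$ for $m<p$ comes entirely from nearly singular covariance matrices: by
Comment (a) of Section 2, any known positive lower bound on $\Sigma$ restores
the Stein effect.

Three questions are not settled here.
\begin{enumerate}
\item[(a)] For some graphs which are not perfect, $\hat\Sigma$ never exists even
though $m\ge\omega$. Theorem \ref{main} then forces every minimax estimator to
leave at least one column unchanged on almost every sample. That column may
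depend on the sample, so strict domination is not ruled out.

\item[(b)] The argument for Theorem \ref{main}(i) applies to any covariance
model, if $q$ is defined as the infimum of $\tr(KS)/\tr K$ over the model. The
converse uses (C1)--(C3), and does not cover nonconvex models such as factor
analysis.

\item[(c)] The results of \citet{AKS} extend beyond the normal distribution. The
construction \eqref{G} uses independence after every rotation of the rows, and
it would be useful to have a substitute for it under other error distributions.
\end{enumerate}

\end{document}
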